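# The Query Complexity of Optimization under a Poincaré Inequality in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global minimization of a non-convex function whose Gibbs measure, at inverse temperature $\widetilde\Theta(1/\varepsilon)$, has Poincaré constant at most $C$. This is the setting in which Chen, Sekhari and Sridharan analyze Langevin dynamics through Lyapunov potentials. For dissipative functions with $s$-Hölder gradient, we determine the minimax number of first-order queries for every fixed dimension $d$, every $s\in[0,1]$ and every $C\ge1$. It is
$$\widetilde\Theta\Big(\min\Big\{\varepsilon^{-\frac d{1+s}},\ \kappa+(\kappa/\varepsilon)^{\frac d{d+2+2s}}\Big\}\Big),\qquad \kappa=C\varepsilon^{-\frac2{1+s}} .$$
Sampling from the Gibbs measure has the same complexity. For Lipschitz functions and $C=1$, the $\varepsilon^{-2}$ rate of the Lyapunov analysis is therefore attainable without assumptions on the potential exactly when $d\le4$. Beyond that, the optimal rate is $\varepsilon^{-3d/(d+2)}$. With stochastic gradients, we show that $C\varepsilon^{-3}$ is the best rate with exponents independent of $d$, even for smooth functions.

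## 1 Introduction

Given oracle access to a non-convex function $F:\mathbb R^d\to\mathbb R$, we want to find a point of
$$\mathcal A_\varepsilon=\{x:F(x)\le\min F+\varepsilon\}.$$
A standard method is Gradient Langevin Dynamics (GLD),
$$x_{t+1}=x_t-\eta\nabla F(x_t)+\sqrt{2\eta/\beta}\,\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d),$$
or its stochastic gradient version, SGLD. Both are governed by the Gibbs measure $\mu_\beta\propto e^{-\beta F}$, which concentrates on $\mathcal A_\varepsilon$ once $\beta=\widetilde\Omega(d/\varepsilon)$. The usual substitute for convexity is the following condition on this measure.

**Definition 1.1.** The Poincaré constant $\mathsf C_{\rm PI}(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\int\|\nabla f\|^2\,d\mu$ for all smooth $f$.

Suppose that $\mathsf C_{\rm PI}(\mu_\beta)\le C$ with $C\ge1$, that $\nabla F$ is $s$-Hölder, and that $F$ is dissipative. Chen, Sekhari and Sridharan [6] prove that GLD and SGLD hit $\mathcal A_\varepsilon$ within
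$$\widetilde O\big(\max\{d^3C^3,\ (dC/\varepsilon)^{2+s/2}\}\big)\tag{1}$$
steps. The exponent $2+s/2$ improves to $2$ when $s=1$. Their proof tracks a Lyapunov potential $\Phi$, an exponential moment of the hitting time of the diffusion. It assumes self-bounding estimates on three derivatives of $\Phi$, and the constant in (1) depends on these estimates and on $\Phi(x_0)$.

It is natural to hope that this dependence is technical. We ask what the optimal rate is, over all algorithms, when only the hypotheses on $F$ and $\mu_\beta$ are kept. We also take up a question raised in [6], namely whether optimization in this setting is cheaper than sampling.

### 1.1 Our Contributions

Put
$$a=\varepsilon^{\frac1{1+s}},\qquad \kappa=\frac C{a^2},\qquad \alpha=\frac d{d+2+2s},\qquad Q^\star=\min\big\{a^{-d},\ \kappa+(\kappa/\varepsilon)^\alpha\big\}.\tag{2}$$
Here $a^{-d}$ is the cost of grid search, and $\kappa$ is the cost of sampling from a warm start.

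1. **Theorem 2.1.** In fixed dimension, $\widetilde O(Q^\star)$ queries suffice for optimization and for sampling. No warm start and no hypothesis on $\Phi$ are needed.
2. **Theorem 2.2.** Every randomized algorithm for either task needs $\widetilde\Omega(Q^\star)$ queries. For $s=0$ and $C=1$, the optimal exponents of $1/\varepsilon$ in dimensions $1,2,3,\dots$ are
$$1,\ 2,\ 2,\ 2,\ \tfrac{15}7,\ \tfrac94,\ \tfrac73,\ \dots\ \longrightarrow\ 3 .$$
3. **Theorem 3.1 and Corollary 3.2.** With stochastic gradients the lower bound rises to $\widetilde\Omega((C/\varepsilon^3)^\alpha)$ when $d$ is large enough. This identifies the optimal dimension free exponents of $C$ and $1/\varepsilon$ for both oracles.

| Setting | [6], with hypotheses on $\Phi$ | Previous upper bound without them | This paper |
|---|---|---|---|
| Lipschitz, exact | $2$ | $\min\{d,3\}$ | $\min\{d,\max\{2,\frac{3d}{d+2}\}\}$, tight |
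| Smooth, exact | $2$ | $\min\{\frac d2,2\}$ | $\min\{\frac d2,\max\{1,\frac{2d}{d+4}\}\}$, tight |
| Lipschitz, stochastic, $d\ge5$ | $2$ | $3$ | at least $\frac{3d}{d+2}$ |
| Smooth, stochastic, $d\ge9$ | $2$ | $3$ | at least $\frac{3d}{d+4}$ |

*Table 1. Exponents of $1/\varepsilon$ for $C=1$ and fixed $d$. The previous bounds come from grid search and [7].*

Our lower bounds do not contradict the formal theorem of [6]. They show that its dependence on $\Phi$ cannot be removed, even by changing the algorithm.

We now compare with other work.

1. *Upper bounds.* Non-asymptotic Langevin guarantees for dissipative functions go back to [16]. See [15] for recent rates, which are quadratic in the log-Sobolev constant. The best dependence on $C$ and $\varepsilon$ that we know of comes from the proximal sampler [14, 8], as implemented by Chen, Chewi, Daskalakis and Rakhlin [7]. It gives $\widetilde O(\kappa/\varepsilon)$ exact queries or $\widetilde O(C/\varepsilon^3)$ stochastic queries (Appendix D). Theorem 2.1 improves the former by a polynomial factor in every fixed dimension.
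2. *Lower bounds.* The closest result is that of Zhou and Suzuki [18]. They prove an $\Omega(\kappa)$ bound for smooth sampling under a log-Sobolev inequality, where $\kappa$ is the condition number and $d\gtrsim\log^2\kappa$. Their instances have a known minimizer. Earlier, Chewi, Gerber, Lee and Lu [9] used a hidden bump to prove Fisher information lower bounds, and our $\kappa$ term rests on the same idea. Our main lower bound is the larger term $(\kappa/\varepsilon)^\alpha$. It forces the algorithm to pay the warm start cost polynomially many times.
3. *Stationary points.* The fixed dimensional complexity of finding stationary points is studied in [17, 4, 11, 10], and [10] also finds a threshold at dimension four. That problem is easy on our instances, which are constant on large open sets.

**Notation.** We write $\ell=\log(1/\varepsilon)$ and take $\varepsilon$ sufficiently small. The symbols $O,\lesssim,\asymp$ hide constants depending only on $d$, $s$ and the fixed parameters $m,\gamma,A$ introduced below. A tilde also hides powers of $\ell$. Nothing hidden depends on $C$. Hidden factors may grow exponentially or faster with $d$.

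## 2 Poincaré Inequalities and Query Complexity

### 2.1 Our Strategy

**The upper bound.** A reversible chain for $\mu_\beta$ lowers $F$ by $h$ in $\widetilde O(\kappa h/\varepsilon)$ queries. We use such a chain only twice, each time for a small $h$.

Divide the domain into $n_h\asymp h^{-d/(1+s)}$ cubes, on each of which one query determines $F$ to accuracy $h$. As in Aldous's local search algorithm [2], the best of $\sqrt{n_h}$ random cubes has only $O(\sqrt{n_h})$ cubes below it. From there we run the chain until $F$ has dropped by $4h$.

The Poincaré inequality excludes barriers of height $2\varepsilon$. So the new point is joined to $\mathcal A_\varepsilon$ through those few low cubes, and we explore all of them. A second run of the chain removes the remaining error. The total cost is
$$h^{-d/(2+2s)}+\kappa h/\varepsilon ,$$
and optimizing over $h\ge\varepsilon$ gives the second entry of $Q^\star$.

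**The lower bound.** We build $T$ randomly placed *rooms*, each deeper than the previous one by $\Theta(\varepsilon)$, and join them by tunnels. Leaving a room should cost $\kappa$ queries. There are two length scales.

The rooms and tunnels have depth up to $h\asymp T\varepsilon$, so their walls must have width $h^{1/(1+s)}$. To hide its outlet, a room therefore occupies $\kappa$ cells of this width. Random queries do not skip ahead as long as $(T\kappa)^2\lesssim h^{-d/(1+s)}$. This is exactly the balance in the upper bound.

Such a room drains too slowly for the Poincaré inequality to hold. We repair this by carving a shallow drain into its floor at the finer scale $a$. The drain collects mass on a *sheet* of $\kappa$ fine sites, and one secret site leads to the outlet. Since the sheet is at least two dimensional, the diffusion finds this site in time $\widetilde O(\kappa a^2)=\widetilde O(C)$. An algorithm still needs $\kappa$ queries to find it.

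Hidden paths are classical in local search [2, 1, 13], and chains with a costly search at each link appear in [5, 3]. The new ingredient is the two-scale room, which makes such a chain compatible with a Poincaré inequality at essentially no cost in volume.

### 2.2 Results

Fix $d\ge1$, $s\in[0,1]$, $m>0$, $0<\gamma\le1+s$ and $A\ge2d+3$, and set
$$\beta=A\ell/\varepsilon .$$
This is the temperature scale of [6]. We make the same assumptions on $F$ as that paper, with two constants normalized to one.

**Assumption 2.1 (Hölder gradient).** $F$ is continuously differentiable, and $\|\nabla F(x)-\nabla F(y)\|\le\|x-y\|^s$ for all $x\ne y$.

**Assumption 2.2 (Dissipativity).** $\langle x,\nabla F(x)\rangle\ge m\|x\|^\gamma-1$ for all $x$.

For $C\ge1$, let $\mathcal F(\varepsilon,C)$ be the class of functions that satisfy both assumptions and have $\mathsf C_{\rm PI}(\mu_\beta)\le C$. An algorithm knows these parameters and may be randomized. A query at $x$ returns $F(x)$ and $\nabla F(x)$.

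**Theorem 2.1.** *There is an algorithm that, for every $F\in\mathcal F(\varepsilon,C)$, makes $\widetilde O(Q^\star)$ queries and returns a point of $\mathcal A_\varepsilon$ with probability at least $0.9$. With $\widetilde O(Q^\star)$ queries one can also sample from $\mu_\beta$ to total variation distance $0.1$.*

**Theorem 2.2.** *There is $m_0=m_0(d,s)>0$ such that the following holds for $m\le m_0$ and every $C\ge1$. There is a distribution on $\mathcal F(\varepsilon,C)$ under which, for every algorithm, with probability at least $3/4$ none of the first $\widetilde\Omega(Q^\star)$ queries lies in $\mathcal A_\varepsilon$.*

*The functions in its support have minimum zero and satisfy $\mathsf C_{\rm PI}(\mu_{\beta'})\le C$ for every $\beta'\ge\beta$.*

Thus it does not help to know the optimal value, or to have the Poincaré inequality at all lower temperatures. The proof also allows the oracle to return all derivatives that exist at the query point.

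An algorithm's output can be counted as one more query. Moreover $\mu_\beta(\mathcal A_\varepsilon)\ge0.99$ by (5) below, so a sampler is also an optimizer. This gives the following.

**Corollary 2.3.** *For $m\le m_0$, optimization with success probability $2/3$ and sampling to total variation distance $0.1$ both have minimax query complexity $\widetilde\Theta(Q^\star)$ over $\mathcal F(\varepsilon,C)$. Explicitly,*
$$Q^\star\asymp\begin{cases}(\kappa/\varepsilon)^\alpha&\text{if }\kappa\le a^{-d/2},\\ \kappa&\text{if }a^{-d/2}\le\kappa\le a^{-d},\\ a^{-d}&\text{if }\kappa\ge a^{-d}.\end{cases}$$

Since $\kappa\ge a^{-2}$, a cold start never costs more than $\widetilde O(\kappa)$ when $d\le4$. In every higher dimension it can cost polynomially more.

## 3 Stochastic Gradients and Dimension Free Exponents

Suppose now that a query returns only $\nabla F(x)+\xi$, where $\xi$ is drawn afresh each time. Call the noise *admissible* if

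- $\mathbb E\xi=0$ and $\mathbb P(\|\xi\|\ge t)\le e^{-t^2}$ for all $t\ge0$;
- every realization of $\nabla F+\xi$ is dissipative, with fixed constants.

Such an oracle satisfies the assumptions on stochastic gradients in [6].

**Theorem 3.1.** *Let $m\le m_0$ and $d>4+4s$. Fix $0\le\tau<\frac d{2+2s}-2$, and let $1\le C\le\varepsilon^{-\tau}$. There are an admissible noise and a distribution on $\mathcal F(\varepsilon,C)$ under which, for every algorithm, with probability at least $3/4$ none of the first $\widetilde\Omega((C/\varepsilon^3)^\alpha)$ queries lies in $\mathcal A_\varepsilon$.*

For $C=1$ this exceeds $\varepsilon^{-2}$ in the smooth case once $d\ge9$. It exceeds $\varepsilon^{-2-s/2}$ for every $s$ once $d\ge21$.

**Corollary 3.2.** *Suppose that for all $d$ and $m$, the class $\mathcal F(\varepsilon,C)$ can be optimized with $\widetilde O(C^p\varepsilon^{-p'})$ queries, where $p,p'$ depend only on $s$. Then $p\ge1$. Moreover $p'\ge\frac{3+s}{1+s}$ for exact queries, and $p'\ge3$ for stochastic gradients. These exponents are attained.*

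We do not determine the exact stochastic exponent in a fixed dimension. We also do not treat $C<1$, a range in which (1) makes no use of the smaller constant either.

## A Setup for the Proofs

Appendix B proves Theorem 2.1. Appendix C proves Theorems 2.2 and 3.1, and Appendix D proves Corollary 3.2.

Write $\mu=\mu_\beta$ and $Z=\int e^{-\beta F}$. In the analysis we normalize $\min F=0$; the algorithm does not use this. Assumption 2.1 gives
$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\|y-x\|^{1+s}.\tag{3}$$

By Assumption 2.2, minimizers have norm at most $m^{-1/\gamma}$, so $F(0)\le F_0:=m^{-(1+s)/\gamma}$. Integrating that assumption along rays gives $F(x)\gtrsim\|x\|^\gamma$ outside a fixed ball. Hence $\int e^{-F}\lesssim1$, and a fixed cube $\Omega$ contains $\{F\le F_0+1\}$. Both $F$ and $\nabla F$ are $O(1)$ within distance one of $\Omega$.

It follows that for $x\in\Omega$ and $0\le u\lesssim1$,
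$$e^{-\beta F}\asymp e^{-\beta F(x)}\ \text{ on the ball }\mathbb B(x,1/\beta),\qquad \int_{F>u}e^{-\beta F}\le e^{-(\beta-1)u}\int e^{-F}\lesssim e^{-\beta u}.\tag{4}$$
In particular,
$$\beta^{-d}\lesssim Z\lesssim1,\qquad \mu(\mathcal A_\varepsilon^c)\le O(\beta^d\varepsilon^A)\le0.01 .\tag{5}$$

We use the $C^1$ probability density $\rho(\zeta)=\prod_i\cos^2(\pi\zeta_i/2)$, supported on $[-1,1]^d$. It satisfies
$$\int\frac{\|\nabla\rho\|^2}\rho=4\int\|\nabla\sqrt\rho\|^2=\pi^2d .\tag{6}$$
By approximation, a Poincaré inequality extends to bounded Lipschitz functions, and it suffices to prove one for smooth functions of that kind.

## B Proofs for the Upper Bound

### B.1 Descent and Barriers

The chain below is the proximal sampler [14, 8], with a compactly supported kernel in place of the Gaussian.

**Lemma B.1.** *For $x\in\Omega$ and $h\ge\varepsilon$, there is a procedure $\mathrm{Descend}(x,h)$ that makes $\widetilde O(\kappa h/\varepsilon)$ queries in expectation and returns $y$ with $F(y)\le F(x)$. With probability at least $0.99$,*
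$$F(y)\le\max\{F(x)-h,\varepsilon\}.$$
*Given $x\in\mathcal A_\varepsilon$, one can sample from $\mu$ to total variation distance $0.01$ with $\widetilde O(\kappa)$ queries in expectation.*

**Proof.** Let $r=\beta^{-1/(1+s)}$. Take independent $X\sim\mu$ and $\zeta\sim\rho$, and put $Y=X+r\zeta$. Let $\mathsf P$ be the Markov kernel that draws $Y$ given $X$ and then redraws $X$ given $Y$.

*Cost of a step.* The second draw has density proportional to $\rho((Y-x')/r)e^{-\beta F(x')}$. By (3), linearizing $F$ at $Y$ changes the exponent by at most $d$ on the support. Rejection sampling from the linearized density therefore implements $\mathsf P$ exactly, with $O(1)$ queries in expectation.

*Spectral gap.* Let $\mathsf Ug(x)=\mathbb E[g(Y)\mid X=x]$, so that $\mathsf P=\mathsf U\mathsf U^*$. For bounded $g$ and $f=\mathsf Ug$,
$$\nabla f(x)=-\frac1r\int\big(g(x+r\zeta)-f(x)\big)\nabla\rho(\zeta)\,d\zeta .$$
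Cauchy–Schwarz and (6) give $\|\nabla f(x)\|^2\le\pi^2dr^{-2}\operatorname{Var}(g(Y)\mid X=x)$. Put $I=\pi^2dC/r^2$. The Poincaré inequality and the law of total variance yield
$$\operatorname{Var}f(X)\le I\,\big(\operatorname{Var}g(Y)-\operatorname{Var}f(X)\big).$$
So $\|\mathsf U\|^2\le I/(1+I)$ on mean zero functions. Thus $\mathsf P$ is positive semidefinite on $L^2(\mu)$, with spectral gap at least $\lambda:=1/(1+I)=\widetilde\Omega(1/\kappa)$.

*Hitting time.* Let $u=\max\{F(x)-h,\varepsilon\}$ and $\mathcal B=\{F>u\}$, so $\mu(\mathcal B)\le1/2$. Any $f$ supported on $\mathcal B$ has $\operatorname{Var}_\mu f\ge\frac12\|f\|_{L^2(\mu)}^2$. Hence $\|1_{\mathcal B}\mathsf P1_{\mathcal B}\|\le1-\lambda/2$.

Start the chain from the uniform law $\nu$ on $\mathbb B(x,1/\beta)$. By (4),
$$\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}^2\lesssim\beta^dZe^{\beta F(x)},\qquad \mu(\mathcal B)\lesssim e^{-\beta u}/Z .$$
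The probability of staying in $\mathcal B$ through step $t$ is therefore
$$\Big\langle\frac{d\nu}{d\mu},(1_{\mathcal B}\mathsf P1_{\mathcal B})^t1_{\mathcal B}\Big\rangle_\mu\lesssim\beta^{d/2}e^{\beta h/2-\lambda t/2}.$$
For $t=\lceil3\beta h/\lambda\rceil$ this is $O(\beta^{d/2}\varepsilon^A)\le0.01$. Return the best point among $x$ and the visited states.

If $x\in\mathcal A_\varepsilon$, then $\|d\nu/d\mu\|_{L^2(\mu)}^2\lesssim\beta^d\varepsilon^{-A}$. So $O(\ell/\lambda)$ steps give the sampling claim. ∎

The next lemma uses the standard test function that relates barriers to spectral gaps, as in [12].

**Lemma B.2.** *Suppose $\kappa\le a^{-d}$ and $F(x)\le F_0$. Then some path from $x$ to $\mathcal A_\varepsilon$ stays in $\{F<F(x)+2\varepsilon\}$.*

**Proof.** Let $U\subset\Omega$ be the component of this open set that contains $x$. Suppose that $U$ misses $\mathcal A_\varepsilon$, so that $\mu(U)\le1/2$. The function
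$$f=1_U\min\{1,\ (F(x)+2\varepsilon-F)/\varepsilon\}$$
is Lipschitz and equals one on $\mathbb B(x,1/\beta)$. Its gradient is $O(1/\varepsilon)$, and vanishes where $F<F(x)+\varepsilon$. Thus
$$\operatorname{Var}_\mu f\gtrsim\beta^{-d}e^{-\beta F(x)}/Z,\qquad \int\|\nabla f\|^2d\mu\lesssim\varepsilon^{A-2}e^{-\beta F(x)}/Z .$$
This gives $C\gtrsim\beta^{-d}\varepsilon^{2-A}=\widetilde\Omega(\varepsilon^{-d-1})$, which contradicts $C\le\kappa\le\varepsilon^{-d}$. ∎

### B.2 Proof of Theorem 2.1

For $0<h\le1$, divide $\Omega$ into $n_h\asymp h^{-d/(1+s)}$ congruent closed cubes of diameter at most $h^{1/(1+s)}$. For a cube $Q$, query its center and minimize the resulting linearization of $F$ over $Q$. Call the minimum value the *label* $\hat F(Q)$, and call the minimizer $x_Q$. By (3),
$$\hat F(Q)\le\min_QF+h,\qquad F(x_Q)\le\hat F(Q)+h .\tag{7}$$

*Grid search.* Take $h=1/(100\beta)$ and query every cube, which costs $\widetilde O(a^{-d})$. The cube with the lowest label gives a point of $\mathcal A_\varepsilon$. The linearizations also determine $e^{-\beta F}$ on $\Omega$ within a factor $e^{\pm0.01}$, which by (5) suffices for sampling.

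It remains to achieve $\widetilde O(\kappa+(\kappa/\varepsilon)^\alpha)$ when $\kappa\le a^{-d}$. Set $h=\max\{\varepsilon,(\varepsilon/\kappa)^{1-\alpha}\}$ and run the following.

> **Algorithm 1.**
> 1. Label $\lceil\sqrt{n_h}\rceil$ independent uniform cubes. Let $Q_0$ have the lowest label, $u$. Let $x_1$ be the better of $x_{Q_0}$ and the origin.
> 2. Set $x_2=\mathrm{Descend}(x_1,4h)$.
> 3. Label a cube containing $x_2$. Whenever a cube reached in this step has label below $u$, label all cubes that intersect it. Let $x_3=x_Q$ for the cube $Q$ with the lowest label found.
> 4. Set $x_4=\mathrm{Descend}(x_3,2h)$. Return the better of $x_2$ and $x_4$.

*Cost.* If more than $5\sqrt{n_h}$ cubes have label below $u$, then step 1 missed the $\lceil5\sqrt{n_h}\rceil$ lowest cubes. This has probability at most $e^{-5}<0.01$. Otherwise step 3 makes $O(\sqrt{n_h})$ queries; we abort if it exceeds this budget. The expected total cost is
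$$\widetilde O\big(h^{-d/(2+2s)}+\kappa h/\varepsilon\big)=\widetilde O\big(\kappa+(\kappa/\varepsilon)^\alpha\big).$$

*Correctness.* Suppose that step 3 is not aborted, both descents succeed, and $x_2\notin\mathcal A_\varepsilon$. Then $F(x_2)\le F(x_1)-4h\le u-3h$, and also $F(x_2)\le F_0$. Lemma B.2 gives a path in $\Omega$ from $x_2$ to $\mathcal A_\varepsilon$ on which $F<u-h$.

By (7), every cube that meets this path has label below $u$. So step 3 reaches a cube that meets $\mathcal A_\varepsilon$. Applying (7) again gives $F(x_3)\le\varepsilon+2h$, and hence $x_4\in\mathcal A_\varepsilon$.

To sample, apply the last part of Lemma B.1 to the output. For either task, stopping at $100$ times the bound on the expected cost adds at most $0.01$ to the error. The total error is at most $0.05$. ∎

## C Proofs for the Lower Bounds

### C.1 From Chains of Boxes to Functions

Let $\delta=K_0a$, where the constant $K_0=K_0(d,s)\ge1$ is fixed in Lemma C.1. Let $N$ be the power of two with $\ell^{-2}/2<N\delta\le\ell^{-2}$. Thus $N=\widetilde\Theta(1/a)$. Write $N=MB$, where $M\ge1$ and $B\ge4$ are powers of two.

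The *nodes* are the elements of $\{0,\dots,2N-1\}^d$. A node $z$ belongs to the *cell* indexed by $\lfloor z/B\rfloor$. A *box* is a nonempty product of integer intervals of nodes.

**Placing the nodes.** In one dimension, lay out closed intervals $I_0,\dots,I_{2N-1}$, called *pads*, from left to right starting at $0$. Consecutive pads are separated by *gaps*. The first and last pad of each cell, and the gaps between cells, have length $B\delta$. All other pads and gaps have length $\delta$.

No gap is longer than a pad next to it. A cell and the gap after it have total length at most $5B\delta$. So the layout fills an interval $[0,D]$ with $D\le10N\delta\le10\ell^{-2}$.

For a box $R$, let $\widehat R\subset[0,D]^d$ be the convex hull of $\bigcup_{z\in R}\prod_iI_{z_i}$. This is a rectangle.

**Interpolation.** Take a smooth partition of unity $(\psi_j)$ on $\mathbb R$ with $\psi_j=1$ on $I_j$. On the gap between $I_j$ and $I_{j+1}$, let $\psi_{j+1}=1-\psi_j$ be a rescaled copy of a fixed smooth increasing step. Put $\psi_0=1$ to the left of $0$, and $\psi_{2N-1}=1$ to the right of $D$. For a function $v$ on the nodes, set
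$$\bar v(x)=\sum_zv(z)\prod_i\psi_{z_i}(x_i).$$

We say that $x$ *touches* $z$ if $x_i\in\operatorname{supp}\psi_{z_i}$ for all $i$. A point touches at most $2^d$ nodes, and the values of $v$ at these nodes determine $\bar v$ near that point. A point touches a set if it touches one of its nodes.

**Chains.** For $d\ge2$, a *sheet* is a box with side cardinalities $k_1,\dots,k_d$ such that $k_1=k_2=N$, $\prod_ik_i\le CN^2$, and the $i$-th side of its rectangle has length at most $5k_i\delta$.

A *chain* is a sequence of boxes $R_0,\dots,R_J$, where $R_0$ contains all nodes and each step is of one of two types:

- **(a)** $R_{j+1}$ contains a box obtained from $R_j$ by shrinking at most one side;
- **(b)** $R_j$ is a sheet and $R_{j+1}$ meets it.

Let $g(t)=\int_0^t\min\{u,u^s\}\,du$. The depth function and the objective of a chain are
$$v(z)=\max\{j:z\in R_j\},\qquad F(x)=2\varepsilon\big(J-\bar v(x)\big)+\varepsilon\sum_{i=1}^dg\big(\operatorname{dist}(x_i,[0,D])/\delta\big).\tag{8}$$
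Then $\min F=0$, and **every point of $\mathcal A_\varepsilon$ touches $R_J$**.

**Lemma C.1.** *Suppose that $J\le6dB^{1+s}$ and that $v$ varies by at most $2d+1$ on each cell. For suitable $K_0$ and $m_0$, the function $F$ satisfies Assumption 2.1, and Assumption 2.2 for all $m\le m_0$ and $\gamma\le1+s$.*

**Proof.** Write $v=v_1+v_2$, where $v_1$ is the minimum of $v$ on each cell and $0\le v_2\le2d+1$. In each coordinate, $\bar v_1$ changes only across the gaps between cells. So for $j=1,2$,
$$\|\nabla^j\bar v_1\|\lesssim J(B\delta)^{-j},\qquad\|\nabla^j\bar v_2\|\lesssim\delta^{-j}.$$
Since $\min\{1,t\}\le t^s$, the $s$-Hölder constant of $\nabla\bar v$ is $O(J(B\delta)^{-1-s}+\delta^{-1-s})=O(\delta^{-1-s})$.

The function $g'$ is concave and nondecreasing, with $g'(0)=0$ and $g'(t)\le t^s$. It is therefore $s$-Hölder with constant one. So $\nabla F$ has Hölder constant $O(\varepsilon\delta^{-1-s})=O(K_0^{-1-s})$, where the implied constant does not depend on $K_0$. Choose $K_0$ to make this at most one.

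For dissipativity, the bounds above give $\varepsilon\|\nabla\bar v\|\lesssim1$, and $\partial_i\bar v(x)=0$ unless $x_i\in[0,D]$. The first term of (8) thus contributes $O(D)$ to $\langle x,\nabla F(x)\rangle$.

Let $t_i=\operatorname{dist}(x_i,[0,D])$, so that $t_i\le|x_i|\le t_i+D$. Since $tg'(t)\ge t^{1+s}-1$, the second term contributes at least $\sum_i(K_0^{-1-s}t_i^{1+s}-\varepsilon)$. As $D=o(1)$, we obtain
$$\langle x,\nabla F(x)\rangle\ge m_0\|x\|^{1+s}-\tfrac12\tag{9}$$
for some $m_0(d,s)\in(0,\frac12]$. To finish, use $\|x\|^{1+s}\ge\|x\|^\gamma-1$. ∎

### C.2 The Poincaré Inequality

The next bound does not depend on the length of the chain, and the boxes may intersect in any way.

**Lemma C.2.** *For every chain and every $\beta'\ge\beta$, the function (8) has $\mathsf C_{\rm PI}(\mu_{\beta'})\lesssim C\ell^{-2}$. In particular, $\mathsf C_{\rm PI}(\mu_{\beta'})\le C$.*

**Proof.** Put $\Lambda=2\beta'\varepsilon$, so that $e^{-\Lambda/2}\le\varepsilon^A$. Use the unnormalized density $w=e^{\Lambda J-\beta'F}$, which equals $e^{\Lambda\bar v}$ on $[0,D]^d$.

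Let $f$ be smooth, bounded and Lipschitz, and write $f_H$ for its Lebesgue average over a set $H$. Set
$$\mathcal E=\int\|\nabla f\|^2w,\qquad f_j=f_{\widehat R_j},\qquad E_j=\int_{\widehat R_j}\|\nabla f\|^2,\qquad V_j=|\widehat R_j|\in[\delta^d,1].$$
Subtract a constant so that $f_J=0$. It suffices to show that $\int f^2w\lesssim C\ell^{-2}\mathcal E$.

On $\widehat R_j$ we have $\bar v\ge j$. Summing a geometric series gives $\sum_je^{\Lambda j}1_{\widehat R_j}\le2w$, and so
$$\sum_je^{\Lambda j}E_j\le2\mathcal E.\tag{10}$$

*Step 1: reduction to the pads.* Freeze all coordinates but one. Then $w$ is constant on each pad and monotone on each gap. Let $G$ be a gap, and let $I$ be the adjacent pad with the larger weight. For $x\in G$ and $y\in I$, the weight between $x$ and $y$ is at least $w(x)$. Therefore
$$w(x)f(x)^2\le2w(y)f(y)^2+2|x-y|\int_{G\cup I}f'^2w .$$
Average over $y$, integrate over $x$, and use $|G|\le|I|$. This gives
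$$\int_Gf^2w\lesssim\int_If^2w+D^2\int_{G\cup I}f'^2w .$$

The same estimate holds for $G=[D,D+\delta]$ and the last pad. Beyond $D$ we have $w'\le0$, and beyond $D+\delta$ we have $-\delta w'\ge w$. Let $\chi(x)=\min\{1,(x-D)/\delta\}$. Integration by parts gives
$$\int_{D+\delta}^\infty f^2w\le-\delta\int_D^\infty\chi f^2w'\le\int_D^{D+\delta}f^2w+2\delta\int_D^\infty|ff'|w .$$
Hence $\int_D^\infty f^2w\le4\int_D^{D+\delta}f^2w+4\delta^2\int_D^\infty f'^2w$. The left tail is treated in the same way.

Let $\mathcal I$ be the union of the pads. We have shown that $\int_{\mathbb R}f^2w\lesssim\int_{\mathcal I}f^2w+D^2\int_{\mathbb R}f'^2w$ on every coordinate line. Apply this to each coordinate in turn. On $\mathcal I^d$ we have $w\le\sum_je^{\Lambda j}1_{\widehat R_j}$, so
$$\int f^2w\lesssim D^2\mathcal E+\sum_je^{\Lambda j}\int_{\widehat R_j}f^2\lesssim D^2\mathcal E+\sum_je^{\Lambda j}V_jf_j^2 .\tag{11}$$
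The last step uses (10) and the Poincaré inequality $\int_H(f-f_H)^2\le L^2\int_H\|\nabla f\|^2$ for a rectangle $H$ with longest side $L$. That inequality also gives, for $H'\subset H$,
$$(f_{H'}-f_H)^2\le\frac{L^2}{|H'|}\int_H\|\nabla f\|^2 .\tag{12}$$

*Step 2: one step of the chain.* We claim that there is $\Gamma\asymp C\ell^{-2}$ with the following property. For each $j<J$, some $H\subset\widehat R_j\cap\widehat R_{j+1}$ with $|H|\ge\delta^d$ satisfies
$$V_j(f_j-f_H)^2\le\Gamma E_j .\tag{13}$$

For a step of type (a), let $H$ be the rectangle of the shrunken box, and let $i$ be the side that was shrunk. Let $\varphi(t)$ be the average of $f$ over the slice $\widehat R_j\cap\{x_i=t\}$. Both $f_j$ and $f_H$ are averages of $\varphi$. Hence
$$(f_j-f_H)^2\le\Big(\int|\varphi'|\Big)^2\le D^2E_j/V_j .$$

For a step of type (b), take a common node $z$, and let $x$ be the center of $\prod_iI_{z_i}$. Put $H_r=\widehat R_j\cap(x+[-r,r]^d)$ and $H=H_{\delta/2}$. Two sides of $\widehat R_j$ have length at least $N\delta\ge D/10$, and the others have length at least $\delta$. Thus $|H_r|\gtrsim r^2\delta^{d-2}$ for $\delta/2\le r\le D$. By (12),
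$$(f_{H_r}-f_{H_{2r}})^2\lesssim\delta^{2-d}E_j .$$
After $O(\ell)$ doublings, $H_r=\widehat R_j$. Since $V_j\lesssim CN^2\delta^d$, we obtain
$$V_j(f_j-f_H)^2\lesssim\ell^2CN^2\delta^2E_j\le C\ell^{-2}E_j .$$
This proves (13).

*Step 3: summation.* We have $D^2\le\Gamma$. By (12) and (13),
$$|f_j-f_{j+1}|\le\sqrt{\Gamma E_j/V_j}+\delta^{-d/2}\sqrt{\Gamma E_{j+1}} .$$
Put $b_j=(e^{\Lambda j}E_j)^{1/2}$. Telescoping to $f_J=0$ and using $\delta^d\le V_i\le1$ gives
$$(e^{\Lambda j}V_j)^{1/2}|f_j|\le\sqrt\Gamma\Big(b_j+2\delta^{-d/2}\sum_{i>j}\varepsilon^{A(i-j)}b_i\Big).$$
The bracket is the convolution of $(b_j)$ with a kernel of total mass at most $2$, because $\delta\ge\varepsilon$ and $A>d$. Young's inequality and (10) give $\sum_je^{\Lambda j}V_jf_j^2\le8\Gamma\mathcal E$. Substituting into (11) completes the proof. ∎

### C.3 The Random Chain

Let $k$ be the largest power of two not exceeding $CN^2$. Then $k\ge N^2$ and $k=\widetilde\Theta(\kappa)$. Let $n=\sigma k$, where $\sigma\ge1$ is a power of two. For exact queries we will take $\sigma=1$.

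In this subsection and the next, assume that
$$B^{d+2+2s}n^2\le N^d,\qquad\text{and put}\quad T=\lfloor B^{1+s}\rfloor .\tag{14}$$
Then $T^2n^2\le M^d$. As $n>M^2$, this forces $d\ge5$ and $n\le M^{d-2}$.

**Shapes.** Factor $k=k_1\cdots k_{d'}$ with $k_1=\dots=k_{d'-1}=N$ and $1<k_{d'}\le N$. Then $k_1=k_2=N$ and $d'\le d-2$. Put $k_i=1$ for $i>d'$.

Put $n_i=\lceil k_i/B\rceil$ for $i\le d'$, and $n_d=1$. Choose powers of two $n_{d'+1},\dots,n_{d-1}\le M$ so that $\prod_in_i=n$. This is possible because
$$\prod_{i\le d'}n_i\le n\le M^{d-2}\le M^{d-1-d'}\prod_{i\le d'}n_i .$$

**Pieces.** Draw $y_1,\dots,y_{T+1}$ independently and uniformly from $\{0,\dots,M-1\}^d$. The *room* $P_t$ is the union of the $n$ cells indexed by $y_t+\prod_i\{0,\dots,n_i-1\}$. For $t\le T$, define the following.

- The *sheet* $S_t\subset P_t$ has the same $i$-th side as $P_t$ if $k_i\ge B$. Otherwise its $i$-th side is $By_{t,i}+\{1,\dots,k_i\}$, which uses only short pads. It is a sheet in the sense of Section C.1.
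- The *secret node* $\theta_t$ is uniform in $S_t$. The *guide* $G_t$ consists of the nodes of $P_t$ that agree with $\theta_t$ in the first $d'$ coordinates.
- The *outlet* $o_t$ is a uniformly random cell among those that meet $G_t$. Let $G_t'$ be the intersection of $G_t$ with this cell. Given $y_t$, the outlet is uniform among the cells of $P_t$.
- The *tunnel* consists of boxes $L_{t,d},\dots,L_{t,1}$. The box $L_{t,i}$ is the row of cells that agree with $o_t$ in the coordinates below $i$, agree with $y_{t+1}$ in the coordinates above $i$, and lie between the two in coordinate $i$, endpoints included.

The offsets $(\theta_t-By_t,\ o_t-y_t)$ are drawn independently for each $t$, and independently of all the $y$'s. Let $\omega_t$ consist of these offsets together with $y_{t+1}$. Then $y_1,\omega_1,\dots,\omega_T$ are independent.

**Order.** For boxes $R\supset R'$, let $R\rightsquigarrow R'$ denote the $d$ steps that shrink the sides one at a time. Our chain starts with $R_0\rightsquigarrow P_1$ and continues, for $t=1,\dots,T$, with
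$$P_t\rightsquigarrow S_t,\quad G_t\rightsquigarrow G_t',\quad L_{t,d},\dots,L_{t,1},\quad P_{t+1}.$$
The step from $S_t$ to $G_t$ has type (b). All other steps have type (a), since $G'_t\subset L_{t,d}$ and each row shares a cell with the next box.

We have $J=d+(3d+2)T\le6dB^{1+s}$. A box that is not a union of cells lies inside a room that occurs at most $2d+1$ steps earlier. So $v$ varies by at most $2d+1$ on each cell. By Lemmas C.1 and C.2, $F\in\mathcal F(\varepsilon,C)$ for every outcome.

Let $W_t=P_{t+1}\cup\bigcup_iL_{t,i}$. Every box after $G'_t$ lies in $\bigcup_{t'\ge t}W_{t'}$.

**Lemma C.3.** *For every node $z$,*
$$\mathbb P(z\in G_t\mid y_t)\le\frac1k,\qquad\mathbb P(z\in W_t\mid y_t)\le\frac{d+1}n,\qquad\mathbb P(z\in W_t)\le\frac{(d+1)n}{M^d}.$$

**Proof.** The $k$ choices of $\theta_t$ give disjoint guides, which proves the first bound.

The room $P_{t+1}$ is independent of $y_t$, and contains $z$ with probability at most $n/M^d\le1/n$.

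The event $z\in L_{t,i}$ prescribes the first $i-1$ coordinates of $o_t$ and the last $d-i$ coordinates of $y_{t+1}$. Given $y_t$, its probability is at most
$$M^{-(d-i)}\prod_{j<i}n_j^{-1}\le\prod_{j<d}n_j^{-1}=\frac1n .$$
Given the offsets instead, its probability is at most $M^{-(d-1)}\le n/M^d$. A union bound gives both claims about $W_t$. ∎

### C.4 Each Room Must Be Searched

Define $F_t$ by (8), keeping the same $J$ but computing $v$ only from the boxes up to $S_t$. Define $F_t^+$ in the same way from the boxes up to $G_t'$.

The two depth functions differ only on $G_t$, and there by at most $2d+1$. So $F_t$ and $F_t^+$ agree near any point that does not touch $G_t$, and everywhere
$$\|\nabla F_t^+-\nabla F_t\|\lesssim\varepsilon/\delta\lesssim a^s .\tag{15}$$

Let $\vartheta\le2$ be a uniform bound on the squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ between the oracle's replies for $F_t$ and for $F_t^+$ at the same point. For the exact oracle we take $\vartheta=2$.

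**Lemma C.4.** *Suppose that $(\sigma-1)\vartheta\le1/400$, and let $q=\lfloor n/(20\cdot2^d(d+2))\rfloor$. For every algorithm, with probability at least $3/4$ none of the first $Tq/2$ queries lies in $\mathcal A_\varepsilon$.*

**Proof.** Fix the algorithm's random seed, and assume that it never stops querying. We simulate it in $T$ phases. Phase $t$ answers queries using the oracle for $F_t^+$. The phase is *full*, and ends, once it has answered $q$ queries. It ends earlier if the algorithm proposes a query that touches $W_t$. That query is left unanswered and is passed to the next phase.

Let $\mathcal G_t$ be generated by $y_1,\omega_1,\dots,\omega_{t-1}$ and the transcript of the earlier phases. It determines $y_t$ and $F_t$. It is independent of $\omega_t,\dots,\omega_T$ and of the unused oracle noise. The *extended phase* $t$ is the run of $q$ queries obtained by ignoring the early stopping rule.

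*Most phases are full.* Condition on $\mathcal G_t$, and consider three ways to answer the next $q$ queries.

- Under $\mathbb P^+$, use $F_t^+$. This is the extended phase.
- Under $\mathbb P^0$, use $F_t$.
- Under $\mathbb P'$, use $F_t^+$ for the first $\sigma-1$ queries that touch $G_t$, and $F_t$ for all others.

Let $E$ be the event that some query touches $W_t$, or that at least $\sigma$ queries touch $G_t$. Under $\mathbb P^0$ the queries are independent of $\omega_t$. Lemma C.3 and Markov's inequality give
$$\mathbb P^0(E)\le2^dq\Big(\frac{d+1}n+\frac1{\sigma k}\Big)\le\frac1{20}.$$
The rules for $\mathbb P'$ and $\mathbb P^+$ agree until $E$ has occurred, so $\mathbb P^+(E)=\mathbb P'(E)$.

Now fix $\omega_t$. Along any transcript, the reply laws under $\mathbb P'$ and $\mathbb P^0$ differ at most $\sigma-1$ times. Each time, their affinity $\int\sqrt{pp'}$ is at least $1-\vartheta/2$. By induction on the number of queries, the transcript laws have affinity at least $(1-\vartheta/2)^{\sigma-1}$. Their total variation distance is therefore at most
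$$\sqrt{1-(1-\vartheta/2)^{2(\sigma-1)}}\le\sqrt{(\sigma-1)\vartheta}\le\tfrac1{20}.$$
(If $\sigma=1$, the two laws are equal.) Hence $\mathbb P^+(E)\le1/10$, and each phase is full with probability at least $9/10$. By Markov's inequality, more than $T/2$ phases are full with probability at least $4/5$.

*No query skips ahead.* The extended phase $t$ depends only on $\mathcal G_t$, the offsets in $\omega_t$, and the noise. In particular it does not depend on $y_{t+1}$. It is therefore independent of $W_{t'}$ for every $t'>t$. By Lemma C.3, the probability that some query of some extended phase $t$ touches some $W_{t'}$ with $t'>t$ is at most
$$T^2\cdot2^dq\cdot\frac{(d+1)n}{M^d}\le\frac{T^2n^2}{20M^d}\le\frac1{20}.$$

Outside this event, a query answered in phase $t$ touches no $W_{t'}$ with $t'\ge t$. So $F=F_t^+$ near that query, and the query does not touch $R_J=P_{T+1}$. The simulation then coincides with the true run on $F$ driven by the same noise sequence. With probability at least $4/5-1/20=3/4$, this run begins with at least $Tq/2$ queries outside $\mathcal A_\varepsilon$. ∎

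If (14) holds for $B=4$, take the largest power of two $B$ for which it holds. Then $B\le N$, and
$$Tq\asymp Tn\asymp n\Big(\frac{N^d}{n^2}\Big)^{\frac{1+s}{d+2+2s}}=(nN^{1+s})^\alpha=\widetilde\Theta\big((n/\varepsilon)^\alpha\big).\tag{16}$$

### C.5 Proof of Theorem 2.2

Take $\sigma=1$, so that $n=k=\widetilde\Theta(\kappa)$. If (14) holds for $B=4$, then Lemma C.4, (16) and $T\ge1$ give the lower bound $\widetilde\Omega(\kappa+(\kappa/\varepsilon)^\alpha)$.

Otherwise $N^d\lesssim k^2$. Then $(\kappa/\varepsilon)^\alpha=\widetilde O(\kappa)$, so $Q^\star=\widetilde O(k')$, where $k'=\min\{k,N^d\}$. In this case one hidden node suffices. Take $B=4$.

- For $d\ge2$, build a fixed sheet $S$ with $k'$ nodes as in Section C.3, now allowing $d'\le d$. Use the chain $R_0\rightsquigarrow S,\ \{\theta\}$, with $\theta$ uniform in $S$.
- For $d=1$, use the chain $R_0,\{\theta\}$, with $\theta$ uniform among $k'=N$ nodes. Its only step has type (a).

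In both cases $J\le d+1$, so Lemmas C.1 and C.2 apply. Until a query touches $\theta$, the replies are those of a fixed function that does not depend on $\theta$. So the first $k'/2^{d+2}$ queries touch $\theta$ with probability at most $1/4$. ∎

### C.6 Proof of Theorem 3.1

For $s=0$, take $\xi=0$ and $\sigma=1$.

For $s>0$, let $\xi=\sqrt{U/d}\,\zeta$, where $U$ is uniform on $[0,1]$ and $\zeta\sim\rho$ is independent of $U$. This noise is centered and $\|\xi\|^2\le U$. Hence $\mathbb P(\|\xi\|\ge t)\le(1-t^2)_+\le e^{-t^2}$. By (9),
$$\langle x,\nabla F(x)+\xi\rangle\ge\tfrac{m_0}2\|x\|^{1+s}-O(1).$$
So the noise is admissible.

By (6), the squared Hellinger distance between $\rho$ and its translate by $y$ is $O(\|y\|^2)$. Condition on $U$, and use (15) and the joint convexity of the squared Hellinger distance. The replies for $F_t$ and $F_t^+$ are then at squared distance
$$O\big(\mathbb E\min\{1,a^{2s}/U\}\big)=O(a^{2s}\ell).$$
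So we may take $\vartheta\asymp a^{2s}\ell$. Let $\sigma$ be the largest power of two with $(\sigma-1)\vartheta\le1/400$.

In both cases $n=\sigma k=\widetilde\Theta(Ca^{-2-2s})=\widetilde\Theta(C\varepsilon^{-2})$. The condition on $\tau$ makes $n^2/N^d$ polynomially small in $\varepsilon$, so (14) holds for $B=4$. Lemma C.4 and (16) give the bound $\widetilde\Omega((C/\varepsilon^3)^\alpha)$. ∎

## D Comparison Rates and Proof of Corollary 3.2

We use Theorem 3.4(2) and Remark 5 of [7]. Consider a potential whose gradient is $s$-Hölder with constant $L$, and whose Gibbs measure has Poincaré constant at most $C$. Suppose that the gradient noise is unbiased with sub-exponential norm $\varsigma$, and that the initial law has $\log(1+\chi^2)\le\Delta$ relative to the target. Then constant total variation accuracy is reached with
$$C\big((L^2d^s)^{1/(1+s)}+\varsigma^2\big)(1+\Delta)$$
queries, up to logarithmic factors.

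For the potential $\beta F$ we have $L=\beta$, with $\varsigma=0$ for exact gradients and $\varsigma\lesssim\beta$ for admissible noise. By (4) and (5), the uniform law on $\mathbb B(0,1/\beta)$ has $\Delta\lesssim\beta$. The resulting rates are
$$\widetilde O(\kappa/\varepsilon)=\widetilde O\big(C\varepsilon^{-\frac{3+s}{1+s}}\big)\qquad\text{and}\qquad\widetilde O(C\varepsilon^{-3}).$$
By (5) they also apply to optimization. This gives the rates from [7] in Table 1 and the last sentence of Corollary 3.2.

For necessity, let $p_0=\frac{3+s}{1+s}$ for exact queries and $p_0=3$ for stochastic gradients. Fix $\tau\ge0$ and set $C=\varepsilon^{-\tau}$. For all large $d$, Theorems 2.2 and 3.1 imply
$$p\tau+p'\ge\frac d{d+2+2s}\,(\tau+p_0).$$
Let $d\to\infty$. Taking $\tau=0$ gives $p'\ge p_0$, and letting $\tau\to\infty$ gives $p\ge1$. ∎
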